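# Rotor-angle and voltage stability in the lossless third-order model: an exact resistor criterion and sharp local tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear stability of the third-order generator model on a connected lossless network with constant field voltages. We show that the coupled angle and voltage problem is decided by one signed graph Laplacian on two copies of the network. If the rotor angles span less than 90°, the negative edges belong to single machines that can be identified from bus data, and the exact criterion has one row for each of them. We also prove that the known local sufficient test becomes necessary on every network when the lines are doubled in strength at fixed flows and voltages. The factor two is optimal. For equilibria without winding we obtain sharp conditions that contain no line parameters.

> A heavily loaded grid can lose stability through the combined action of rotor angles and voltages, although each is stable when the other is held fixed. The exact criteria known for this effect involve the whole network at once. Local criteria are easier to interpret, but on meshed networks they are only sufficient. This article translates the lossless problem into a resistor network, in which an overstressed machine appears as a negative resistor. It then determines how much a local criterion can lose, and which networks are least and most stable for given bus data.

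## I. Introduction

For constant voltage magnitudes, the stability of a lossless grid is a question about a graph Laplacian. Lines with an angle difference below $\pi/2$ are positive conductances, and the effect of the remaining lines is described exactly by effective resistances [1,2]. Voltage dynamics appears to destroy this picture.

Sharafutdinov, Rydin Gorjão, Matthiae, Faulwasser and Witthaut [3] gave a necessary and sufficient criterion for the lossless third-order model. It has two parts, the second of which is a dense Schur complement. They derived explicit bounds from it and left their tightness open. Later work considered losses [4] and pure voltage instabilities [5]. Nishino, Onishi and Ishizaki [6] found an exact matrix inequality of dimension $2N$ for lossless grids with $N$ buses and two-axis machines.

The closest work is that of Bačić et al. [7] on lossless inverter grids. For line angles below $\pi/2$, they split the exact stability matrix into a sparse part and a positive semidefinite cycle correction. Dropping the correction gives a local sufficient test, which extends that of Ref. [8]; a similar elimination appears in Ref. [9]. They observe in three test cases that the correction hardly moves the stability boundary. To our knowledge, no matching necessary test was known for general meshed networks.

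This paper keeps the lossless model of Ref. [3] and sharpens its criterion in three ways.

1. **An exact resistor criterion.** For every equilibrium with positive voltages, one sparse Laplacian replaces both parts of the criterion and counts the unstable modes (Proposition 1). If the angles span less than $\pi/2$, the dimension of the criterion drops to the number of machines that violate an explicit inequality.
2. **Two-sided local tests.** The local test is necessary up to a factor of at most two in line strength. For an angle spread $\Theta<\pi/2$, stability is also decided by the usual Laplacian plus a diagonal matrix, up to a factor $\cos^2\Theta$ in the Laplacian (Proposition 2). Both factors are optimal (Proposition 4).
3. **Conditions without line parameters.** An equilibrium without winding is stable if each generator and each consumer downstream of it satisfy the two-bus criterion. If the angles are distinct, the chain ordered by angle is the most stable network without winding (Proposition 3).

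Section II introduces the model and Section III its linearization. Section IV proves the stability conditions, and Section V shows that they are sharp. Section VI concludes.

## II. The third-order model and its equilibria

In a frame rotating with the synchronous state, $N\ge2$ machines obey [3]

$$
\begin{aligned}
M_j\ddot\delta_j+D_j\dot\delta_j&=P_j-\sum_k B_{jk}E_jE_k\sin(\delta_j-\delta_k),\\
T_j\dot E_j&=E_j^f-E_j+X_j\sum_k B_{jk}E_k\cos(\delta_j-\delta_k).
\end{aligned}\tag{1}
$$

Here $\delta_j$ is the rotor angle, $E_j$ the transient voltage and $P_j$ the effective input power. The symbol $X_j$ abbreviates the difference of the static and transient reactances. The constants $M_j,D_j,T_j,X_j,E_j^f$ are positive.

The matrix $B$ is real and symmetric, with $B_{jk}\ge0$ for $j\ne k$. The pairs $j\neq k$ with $B_{jk}>0$ are the *lines*, and they form a connected graph. Sums over lines count each line once.

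From now on, $\delta_j$ and $E_j>0$ denote the values at a fixed equilibrium. We write

$$
\theta_{jk}=\delta_j-\delta_k,\qquad w_{jk}=B_{jk}E_jE_k,\qquad F_{jk}=w_{jk}\sin\theta_{jk},\qquad m_j=\frac{E_j^fE_j}{X_j}.\tag{2}
$$

Thus $w_{jk}$ is the strength of a line and $F_{jk}$ its power flow. The equilibrium conditions read

$$
P_j=\sum_{k\ne j}F_{jk},\qquad (X_j^{-1}-B_{jj})E_j^2=m_j+\sum_{k\ne j}w_{jk}\cos\theta_{jk}.\tag{3}
$$

Any choice of angles, positive line strengths and positive $m_j$ occurs in some system. It suffices to take $E_j=E_j^f=1$ and $X_j=1/m_j$, and to solve (3) for $P_j$ and $B_{jj}$.

The *spread* $\Theta$ is the length of the shortest arc containing all rotor angles. An equilibrium is *without winding* if its angles have real representatives with $|\theta_{jk}|<\pi$ on every line. In that case we always use these representatives.

## III. Linear stability analysis

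The Jacobian of (1) has a zero eigenvalue due to the global phase shift.

**Definition 1.** The equilibrium is *stable* if this eigenvalue is algebraically simple and all others have negative real part. We denote by $n_u$ the number of eigenvalues with positive real part, counted with multiplicity.

For a real quadratic form $Z$, let $n_-(Z)$ be its number of negative eigenvalues. We write $Z\succ0$ if $Z$ is positive definite.

The right-hand sides of (1) equal $-\partial U/\partial\delta_j$ and $-X_j\,\partial U/\partial E_j$ for the potential

$$
U=\sum_j\Big[\frac{(E_j-E_j^f)^2}{2X_j}-P_j\delta_j\Big]-\frac12\sum_{j,k}B_{jk}E_jE_k\cos(\delta_j-\delta_k).\tag{4}
$$

We perturb the angles by $\xi_j$ and the voltages by $E_j\rho_j$. Differentiating (4) twice and using (3) gives the Hessian form

$$
\mathcal Q(\xi,\rho)=\sum_jm_j\rho_j^2+\sum_{\rm lines}w_{jk}\,\ell_{jk},\tag{5}
$$

$$
\ell_{jk}=\cos\theta_{jk}\big[(\rho_j-\rho_k)^2+(\xi_j-\xi_k)^2\big]+2\sin\theta_{jk}\,(\xi_j-\xi_k)(\rho_j+\rho_k).\tag{6}
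$$

**Lemma 1.** *We have $n_u=n_-(\mathcal Q)$. The equilibrium is stable if and only if $\mathcal Q\ge0$, with equality only for $\rho=0$ and constant $\xi$.*

This lemma is known. Its second statement is Lemma 2 of Ref. [3], and the count follows from a homotopy as in Ref. [7]. The Appendix contains a proof.

The angle block of $\mathcal Q$ is the Laplacian $\Lambda$ with weights $w_{jk}\cos\theta_{jk}$. Proposition 1 of Ref. [3], in its first version, says that the equilibrium is stable exactly when (a) $\Lambda$ is positive definite on $\mathbf 1^\perp$ and (b) the Schur complement

$$
\mathcal S(\rho)=\min_\xi\mathcal Q(\xi,\rho)
$$

is positive definite. The minimization introduces the pseudoinverse of $\Lambda$. We avoid it by means of three identities for the line terms, expressed in the Cartesian perturbations

$$
u_j=e^{i\delta_j}(\rho_j+i\xi_j).
$$

We define $\ell_{jk}$ by (6) for every pair of buses, and put $e_{jk}=\ell_{jk}/\sin\theta_{jk}$ when $0<\theta_{jk}<\pi$.

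**Lemma 2.** *(a) For every pair of buses,*

$$
\ell_{jk}=\cos\theta_{jk}\,(|u_j|^2+|u_k|^2)-2\,\Re(u_j\bar u_k)+2\sin\theta_{jk}\,(\rho_j\xi_j-\rho_k\xi_k).\tag{7}
$$

*(b) Let $c_j=\cos\delta_j$ and $s_j=\sin\delta_j$ be nonzero. Define real $p_j,q_j$ by $u_j=-s_jp_j+ic_jq_j$, that is,*

$$
\rho_j=s_jc_j(q_j-p_j),\qquad \xi_j=c_j^2q_j+s_j^2p_j.\tag{8}
$$

*With $\tau_j=\frac14\sin(4\delta_j)(q_j-p_j)^2$ we have*

$$
\ell_{jk}=c_jc_k(q_j-q_k)^2+s_js_k(p_j-p_k)^2+\sin\theta_{jk}\,(\tau_j-\tau_k).\tag{9}
$$

*(c) If $\delta_1>\delta_2>\delta_3$ and $\theta_{13}<\pi$, then*

$$
e_{12}+e_{23}-e_{13}=\frac{|u_1\sin\theta_{23}-u_2\sin\theta_{13}+u_3\sin\theta_{12}|^2}{\sin\theta_{12}\,\sin\theta_{23}\,\sin\theta_{13}}\ge0.\tag{10}
$$

*Proof.* Write $\theta=\theta_{jk}$. Part (a) follows from $|u_j|^2=\rho_j^2+\xi_j^2$ and

$$
\Re(u_j\bar u_k)=\cos\theta\,(\rho_j\rho_k+\xi_j\xi_k)-\sin\theta\,(\xi_j\rho_k-\rho_j\xi_k).
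$$

For (b), note that $\Re(u_j\bar u_k)=c_jc_kq_jq_k+s_js_kp_jp_k$. Subtracting the first two terms of (9) from (7) therefore leaves only terms that belong to a single bus. At bus $j$ they are

$$
(c_j^2\cos\theta-c_jc_k)q_j^2+(s_j^2\cos\theta-s_js_k)p_j^2+2\sin\theta\,\rho_j\xi_j.
$$

Insert (8) together with $c_k=c_j\cos\theta+s_j\sin\theta$ and $s_k=s_j\cos\theta-c_j\sin\theta$. The result is

$$
\sin\theta\,s_jc_j\big[p_j^2-q_j^2+2(q_j-p_j)(c_j^2q_j+s_j^2p_j)\big]
=\sin\theta\,s_jc_j(c_j^2-s_j^2)(q_j-p_j)^2=\tau_j\sin\theta .
$$

The same calculation applies at bus $k$, with $\theta$ replaced by $-\theta$.

For (c), insert (7). The terms $\rho_j\xi_j$ cancel. The coefficients of $\Re(u_j\bar u_k)$ agree on both sides by inspection. Those of $|u_j|^2$ agree because $\cot x\pm\cot y=\sin(y\pm x)/(\sin x\sin y)$. ∎

Part (b) applies Jacobi's ground-state substitution (see Ref. [10] for a discrete version) to the real and imaginary parts separately. Part (c) expresses the Kron reduction [11] of a passive bus.

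## IV. Routes to instability

We choose the global phase so that $\sin2\delta_j\neq0$ for all $j$, which is always possible.

**Definition 2.** The *doubled network* has two nodes $j$ and $j'$ for each bus. Each line $(j,k)$ gives an edge $(j,k)$ of conductance $w_{jk}\cos\delta_j\cos\delta_k$ and an edge $(j',k')$ of conductance $w_{jk}\sin\delta_j\sin\delta_k$. Each machine gives a *rung* $(j,j')$ of conductance

$$
g_j=\tfrac14\big(m_j\sin^22\delta_j+P_j\sin4\delta_j\big).\tag{11}
$$

The Laplacian of this signed network is denoted by $\mathcal L$.

**Proposition 1 (Necessary and sufficient stability conditions).** *For every equilibrium of (1) with positive voltages, the following hold.*

*I. We have $n_u=n_-(\mathcal L)$. The equilibrium is stable if and only if $\mathcal L$ is positive definite on $\mathbf 1^\perp$.*

*II. If the edges of positive conductance do not connect the doubled network, the equilibrium is not stable. Otherwise, let $\mathcal L_0$ be their Laplacian. Let $S$ be the incidence matrix of the negative edges, $C$ the diagonal matrix of their absolute conductances, and*

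$$
R=S^\top\mathcal L_0^{+}S
$$

*the matrix of effective resistances across them, where $+$ denotes the pseudoinverse. Then $n_u=n_-(C^{-1}-R)$, and the equilibrium is stable if and only if $C^{-1}-R\succ0$. If there is no negative edge, this condition holds vacuously.*

*Proof.* Insert (9) into (5). By (3), $\sum_{\rm lines}F_{jk}(\tau_j-\tau_k)=\sum_jP_j\tau_j$. By (8), $\rho_j^2=\frac14\sin^2(2\delta_j)(q_j-p_j)^2$. Hence

$$
\mathcal Q=\sum_{\rm lines}w_{jk}\big[c_jc_k(q_j-q_k)^2+s_js_k(p_j-p_k)^2\big]+\sum_jg_j(q_j-p_j)^2.\tag{12}
$$

This is the quadratic form of $\mathcal L$. The substitution (8) is invertible and maps $p=q=\mathbf 1$ to the global phase shift. Part I now follows from Lemma 1.

If the positive edges do not connect the network, the indicator of one of their components is nonconstant and makes (12) nonpositive. Otherwise $\mathcal L_0\succ0$ on $\mathbf 1^\perp$. On the direct sum of $\mathbf 1^\perp$ and the space of negative edges, consider

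$$
\begin{pmatrix}\mathcal L_0&S\\S^\top&C^{-1}\end{pmatrix}.
$$

Both diagonal blocks are positive definite. The two Schur complements are $\mathcal L_0-SCS^\top=\mathcal L$ and $C^{-1}-R$. Each has the same numbers of negative and zero eigenvalues as the block matrix, which proves Part II. ∎

The step from I to II is the usual treatment of signed Laplacians [1,2]. Ref. [3] applies that theory to the angle subsystem. Identity (12) makes it available for the full system, including mixed instabilities.

### A. Stressed machines

Let $\Theta<\pi/2$, and choose the phase so that all angles lie in $(0,\pi/2)$. All edges coming from lines are then positive. We call machine $j$ *stressed* if $g_j<0$.

To interpret this condition, assign to each machine the angle

$$
\beta_j=\frac12\arctan\frac{E_j^fE_j}{2X_j|P_j|}\in\Big(0,\frac\pi4\Big],\tag{13}
$$

with $\beta_j=\pi/4$ if $P_j=0$. By (11), $g_j<0$ means $m_j<2P_j\tan(2\delta_j-\pi/2)$. A generator ($P_j>0$) is therefore stressed exactly when it leads the direction $\pi/4$ by more than $\beta_j$. A consumer ($P_j<0$) is stressed exactly when it lags this direction by more than $\beta_j$.

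**Corollary 1.** *Suppose that all angles lie in $(0,\pi/2)$ and that $d$ machines are stressed. Then $n_u\le d$. If no $g_j$ is positive, the equilibrium is not stable. Otherwise the exact criterion of Proposition 1.II has dimension $d$. In particular:*

- *For $d=0$ the equilibrium is stable.*
- *For $d=1$ it is stable if and only if $|g_j|R<1$. Here $j$ is the stressed machine, and $R$ is the effective resistance between $j$ and $j'$ with their rung removed.*

*Proof.* The form (12) is a nonnegative form minus $d$ squares, so $n_u\le d$. Both copies of the network are connected by positive edges. They are joined by a positive edge exactly when some $g_j>0$. The rest is Proposition 1.II. ∎

The interval cannot be enlarged. Two buses at the angles $\pi/2+\epsilon$ and $-\epsilon$, with small $\epsilon>0$, have $g_1,g_2>0$. They are nevertheless unstable, because $\cos\theta_{12}<0$.

### B. Local tests on meshed networks

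For positive line weights $a=(a_{jk})$, define

$$
\Upsilon[a](\rho)=\sum_jm_j\rho_j^2+\sum_{\rm lines}\Big[a_{jk}(\rho_j-\rho_k)^2-\frac{F_{jk}^2}{a_{jk}}(\rho_j+\rho_k)^2\Big].\tag{14}
$$

This form increases with every $a_{jk}$, and its matrix has nonpositive off-diagonal entries. A symmetric matrix of this kind is positive definite exactly when it maps some positive vector to a positive vector [12]. Thus $\Upsilon[a]\succ0$ if and only if there are $h_j>0$ with

$$
m_jh_j+\sum_{k\sim j}\Big[a_{jk}(h_j-h_k)-\frac{F_{jk}^2}{a_{jk}}(h_j+h_k)\Big]>0\quad\text{for all }j,\tag{15}
$$

where $k$ runs over the neighbors of $j$. In this sense the condition is local.

We call a form $Z$ a *sufficient test* if $n_u\le n_-(Z)$ and $Z\succ0$ implies stability. We call it a *necessary test* if $n_-(Z)\le n_u$ and stability implies $Z\succ0$.

Suppose that $\cos\theta_{jk}>0$ on all lines. Minimizing each term (6) separately over $\xi_j-\xi_k$ gives

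$$
\mathcal S\ge\Upsilon[w\cos\theta],
$$

with equality on trees. Hence $\Upsilon[w\cos\theta]$ is a sufficient test. This is the test of Ref. [7], and the choice $h=\mathbf 1$ in (15) corresponds to Ref. [8]. The next proposition supplies converses.

**Proposition 2 (Two-sided local tests).**

*I. For every equilibrium with positive voltages, $\Upsilon[w+w\cos\theta]$ is a necessary test. On a line with $\cos\theta=-1$, the quotient in (14) is read as its limit $w(1-\cos\theta)$.*

*II. Let $\Theta<\pi/2$, choose the phase so that $|\delta_j-\pi/4|\le\Theta/2$, and put $G=\operatorname{diag}(g_j)$. For $\rho_j=r_j\sin2\delta_j$ we have*

$$
r^\top(\cos^2\Theta\,\Lambda+4G)\,r\;\le\;\Upsilon[w\cos\theta](\rho)\;\le\;\mathcal S(\rho)\;\le\;r^\top(\Lambda+4G)\,r.\tag{16}
$$

*Hence $\cos^2\Theta\,\Lambda+4G$ is a sufficient test and $\Lambda+4G$ is a necessary test.*

*Proof.* I. Regard $\mathcal Q$ as a real quadratic form in $u\in\mathbb C^N$. Replacing $u$ by $iu$ replaces $(\rho,\xi)$ by $(-\xi,\rho)$. In the sum $\mathcal Q(u)+\mathcal Q(iu)$ the last term of (7) therefore cancels, and we obtain

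$$
\mathcal Q(u)+\mathcal Q(iu)=\sum_jm_j|u_j|^2+\sum_{\rm lines}w_{jk}\big[(1+\cos\theta_{jk})|u_j-u_k|^2-(1-\cos\theta_{jk})|u_j+u_k|^2\big].
$$

Since $F^2=w^2(1+\cos\theta)(1-\cos\theta)$, the right-hand side equals $Z(\Re u)+Z(\Im u)$ with $Z=\Upsilon[w+w\cos\theta]$.

Each of the two forms on the left is nonnegative on a subspace of codimension $n_u$. Their sum is nonnegative on the intersection, so $2n_-(Z)\le2n_u$.

If the equilibrium is stable, then $\mathcal Q\ge0$ and its kernel is one real line. This line cannot contain both $u$ and $iu$ unless $u=0$. Hence $Z\succ0$.

II. Put $q=\eta+r$ and $p=\eta-r$. By (8), $\rho_j=r_j\sin2\delta_j$ and $\xi_j=\eta_j+r_j\cos2\delta_j$. At fixed $\rho$, varying $\xi$ is the same as varying $\eta$.

Since $c_jc_k+s_js_k=\cos\theta_{jk}$, the choice $\eta=0$ in (12) gives the last inequality in (16). The middle inequality was noted above.

For the first, minimize (9) over $\eta_j-\eta_k$, separately on each line. The terms $\tau_j$ do not depend on $\eta$, so

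$$
\Upsilon[w\cos\theta](\rho)=4\sum_jg_jr_j^2+\sum_{\rm lines}w_{jk}\frac{\sin2\delta_j\,\sin2\delta_k}{\cos\theta_{jk}}(r_j-r_k)^2.\tag{17}
$$

Now use $\sin2\delta_j\ge\cos\Theta$ and $1/\cos\theta_{jk}\ge\cos\theta_{jk}$.

Finally, $\Lambda$ is positive definite on $\mathbf 1^\perp$. Therefore $n_u=n_-(\mathcal S)$, and stability is equivalent to $\mathcal S\succ0$. The claims about the two tests follow from (16). ∎

Part I has a direct meaning. A line of strength $2w$ that carries the same flow $F$ at an angle below $\pi/2$ enters the sufficient test with the weight

$$
\sqrt{4w^2-F^2}\;\ge\; w+w\cos\theta.
$$

So *every stable equilibrium passes the local sufficient test once its lines are doubled, with the flows and the $m_j$ held fixed.* This holds for any topology, and also for equilibria with winding or with line angles beyond $\pi/2$.

Part II bounds the cycle correction of Ref. [7]. In the variables $r$, cycles leave the diagonal term of (17) unchanged and increase its Laplacian term by a factor of at most $1/\cos^2\Theta$. For a spread of 20°, the increase is below 14%.

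Summing a second variation over a family of test vectors, as in Part I, is a familiar device in geometry [13]. The comparison itself was suggested by the form-boundedness theorem of Maz'ya and Verbitsky [14], which is not used in the proof.

**Corollary 2.** *In the setting of Proposition 2.II, stability requires*

$$
4\sum_{j\in\mathcal A}g_j+\sum_{j\in\mathcal A,\;k\notin\mathcal A}w_{jk}\cos\theta_{jk}>0
$$

*for every nonempty set $\mathcal A$ of buses. In particular, the mean $\bar g$ of the $g_j$ must be positive.*

*Conversely, let $\sigma^2=N^{-1}\sum_j(g_j-\bar g)^2$, and let $\lambda_2$ be the second smallest eigenvalue of $\Lambda$. The equilibrium is stable if*

$$
\bar g>0\qquad\text{and}\qquad \tfrac14\lambda_2\cos^2\Theta>\sigma^2/\bar g-\min_jg_j.
$$

*Proof.* For the first claim, evaluate $\Lambda+4G$ on the indicator of $\mathcal A$. For the second, write $r=t\mathbf 1/\sqrt N+r_\perp$ with $r_\perp\perp\mathbf 1$. Then

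$$
r^\top\big(\tfrac14\cos^2\Theta\,\Lambda+G\big)r\ge\bar g\,t^2-2\sigma|t|\,\|r_\perp\|+\big(\tfrac14\lambda_2\cos^2\Theta+\min_jg_j\big)\|r_\perp\|^2.
$$

Under the stated conditions this is positive for $r\ne0$. ∎

### C. The least and the most stable networks

We now ask what the bus data imply when the line parameters are unknown. A bus $k$ is *downstream* of $j$ if a path of lines with positive flow leads from $j$ to $k$.

**Proposition 3 (Conditions without line parameters).** *Consider an equilibrium without winding.*

*I. It is stable if*

$$
\delta_j-\delta_k<\beta_j+\beta_k\tag{18}
$$

*for every generator $j$ and every consumer $k$ downstream of $j$.*

*II. Suppose that the angles are distinct. Order them as $\delta_1>\dots>\delta_N$ and put $\Phi_j=P_1+\dots+P_j$. Form the chain with line strengths $\Phi_j/\sin\theta_{j,j+1}$, with the same machines, and with $B_{jj}$ determined by (3).*

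*The chain has the same equilibrium and at most $n_u$ unstable modes. It is stable whenever the given network is stable. It is stable if and only if all $\theta_{j,j+1}<\pi/2$ and the tridiagonal form*

$$
\sum_jm_j\rho_j^2+\sum_{j<N}\Phi_j\big[\cot\theta_{j,j+1}\,(\rho_j-\rho_{j+1})^2-\tan\theta_{j,j+1}\,(\rho_j+\rho_{j+1})^2\big]
$$

*is positive definite.*

*Proof.* I. Power flows from larger to smaller angles, so the flow has no directed cycle. It is therefore a sum of path flows of sizes $f_\gamma>0$, each leading from a generator to a consumer [15]. The paths that start or end at bus $j$ carry the total amount $|P_j|$.

By (18), the angle falls by less than $\pi/2$ along each path. Lines without flow have $\theta_{jk}=0$ and $\ell_{jk}\ge0$. In particular, $\cos\theta_{jk}>0$ on all lines.

Apply (10) repeatedly along each path. Since $m_j=2|P_j|\tan2\beta_j$ for $P_j\neq0$, we obtain

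$$
\mathcal Q\ge\sum_{j:\,P_j=0}m_j\rho_j^2+\sum_{\gamma:\,j\to k}f_\gamma\big[e_{jk}+2\rho_j^2\tan2\beta_j+2\rho_k^2\tan2\beta_k\big].
$$

Write $\theta=\theta_{jk}\in(0,\pi/2)$. The minimum of the bracket over $\xi_j-\xi_k$ is the form in $(\rho_j,\rho_k)$ with matrix

$$
\frac2{\sin2\theta}\begin{pmatrix}\dfrac{\cos(2\theta-2\beta_j)}{\cos2\beta_j}&-1\\[2mm]-1&\dfrac{\cos(2\theta-2\beta_k)}{\cos2\beta_k}\end{pmatrix}.\tag{19}
$$

Its determinant has the sign of

$$
\cos(2\theta-2\beta_j)\cos(2\theta-2\beta_k)-\cos2\beta_j\cos2\beta_k=\sin2\theta\,\sin(2\beta_j+2\beta_k-2\theta).
$$

This is positive exactly when $\theta<\beta_j+\beta_k$, and in that case the diagonal entries are positive too. Thus $\mathcal Q\ge0$, and $\mathcal Q=0$ forces $\rho=0$. Then $\xi^\top\Lambda\xi=0$, so $\xi$ is constant. Lemma 1 gives stability.

II. The number $\Phi_j$ is the total flow on the lines from $\{1,\dots,j\}$ to the other buses. For $j<N$ at least one such line exists. Hence $\Phi_j>0$ and $\theta_{j,j+1}<\pi$, so the chain is well defined and satisfies (3).

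For a line $(j,k)$ with $j<k$, inequality (10) gives $e_{jk}\le\sum_{j\le l<k}e_{l,l+1}$. Multiplying by $F_{jk}>0$ and summing over the lines yields

$$
\mathcal Q\le\sum_jm_j\rho_j^2+\sum_{j<N}\Phi_j\,e_{j,j+1}.
$$

The right-hand side is the Hessian form of the chain, so both comparisons follow from Lemma 1.

On a chain the differences $\xi_j-\xi_{j+1}$ are independent variables. Taking $\rho=0$ shows that stability requires all $\theta_{j,j+1}<\pi/2$. Minimizing over these differences then gives the tridiagonal form. ∎

The chain is itself an admissible network. For distinct angles and without winding, Part II is therefore the strongest necessary condition that uses only bus data.

## V. Stability limits in two-bus, four-bus and ring systems

For two buses with $0<\theta_{12}<\pi$, stability requires $\theta_{12}<\pi/2$. The matrix of $\mathcal S$ is then $P_1$ times (19). Two arbitrary machines are thus stable if and only if

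$$
\delta_1-\delta_2<\beta_1+\beta_2,
$$

so the bound in (18) cannot be increased. The classical limit $\pi/2$ is recovered as $X_j\to0$.

For the parameters $X_j=E_j^f=B_{12}=1$ and $B_{jj}=-0.8$ used in Ref. [3], the symmetric equilibrium has $E_j=1/(1.8-\cos\theta_{12})$. Its stability limit lies at $\cos\theta_{12}=\sqrt{2.81}-0.9$, where $P_1\approx0.60$.

Larger systems show that Proposition 2 is sharp.

**Proposition 4 (Optimality).**

*I. Let $n\ge2$ and $0<\kappa<1+\cos(\pi/n)$. Some ring of $2n$ buses has a stable equilibrium without winding, with all line angles below $\pi/n$, for which $\Upsilon[\kappa w]$ is not positive definite. Hence no factor below two works in general, even for arbitrarily small line angles.*

*II. Let $n\geq2$ be even and $\pi/(2n)<\theta<\pi/n$. Some ring of $2n$ buses has a stable and an unstable equilibrium, for two choices of the $P_j$, with the same voltages and with $|\theta_{jk}|=\theta$ on every line. Hence no criterion that uses only the machine and line constants, the voltages and the sizes of the flows can close the gap of a factor two in the line angles.*

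*III. Let $0<\Theta<\pi/2$ and $t>0$. For equilibria of spread $\Theta$, the form $t\Lambda+4G$ is not always a necessary test if $t<1$. It is not always a sufficient test if $t>\cos^2\Theta$.*

*Proof.* We use Finsler's lemma in its elementary form. If $Z'\ge0$ and $Z$ is positive definite on the kernel of $Z'$, then $Z+bZ'\succ0$ for all large $b$. This follows from compactness of the unit sphere.

I. Join two buses by two paths of $n$ lines each. Let the angle fall by $\theta\in(0,\pi/n)$ along every line.

- On the first path, take $w_{jk}=1$, and $m_j=\epsilon>0$ at the inner buses.
- On the second path, take $w_{jk}=b$, and $m_j=b'$ at all buses, including the two ends.

Remove the global phase by setting $\xi=0$ at one end.

First let $\rho=\xi=0$ on the second path. The last terms of (7) telescope along the first path, and

$$
\mathcal Q\ge2\cos\theta\sum_{l=1}^{n-1}|u_l|^2-2\sum_{l=1}^{n-2}\Re(u_l\bar u_{l+1})\ge2\Big(\cos\theta-\cos\frac\pi n\Big)\sum_{l=1}^{n-1}|u_l|^2.
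$$

So $\mathcal Q$ is positive definite on this subspace. If only $\rho$ vanishes on the second path, that path contributes $b\cos\theta\sum(\xi_j-\xi_k)^2$. By Finsler's lemma, $\mathcal Q$ is positive definite on this larger subspace for large $b$. Fix such a $b$. A second application gives stability for large $b'$.

Now take $\rho_l=\sin(\pi l/n)$ on the first path and $\rho=0$ on the second. Then

$$
\frac{\Upsilon[\kappa w](\rho)}{\|\rho\|^2}=\epsilon+4\kappa\sin^2\frac\pi{2n}-\frac4\kappa\sin^2\theta\,\cos^2\frac\pi{2n}.\tag{20}
$$

As $\epsilon\to0$ and $\theta\to\pi/n$, this has a negative limit precisely when

$$
\kappa<\sin\frac\pi n\,\cot\frac\pi{2n}=1+\cos\frac\pi n .
$$

II. Take the stable ring just constructed, with the given $\theta$. For the second equilibrium, let the angle on each path fall to the midpoint and then rise again. By (3), only the $P_j$ change.

Use the same $\rho$. Put $\xi=0$ on the second path and

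$$
\xi_l-\xi_{l+1}=-\tan\theta_{l,l+1}\,(\rho_l+\rho_{l+1})
$$

on the first. These increments sum to zero by symmetry, so $\xi$ is well defined. The quotient $\mathcal Q(\xi,\rho)/\|\rho\|^2$ equals (20) with $\kappa=\cos\theta$. Since $\tan\theta>\tan(\pi/2n)$, it is negative if $\epsilon$ was chosen small enough.

III. Place buses 1 and 3 at the angle $\pi/4+\Theta/2$, and buses 2 and 4 at $\pi/4-\Theta/2$. Let $w_{12}=w_{34}=b$. Choose the $m_j$ so that

$$
4g_1=4g_2=-\kappa,\qquad 4g_3=4g_4=b.
$$

By (11), $m_j\cos^2\Theta=4g_j+b\sin\Theta\sin2\Theta$, which is positive for large $b$.

In both $\mathcal L$ and $t\Lambda+4G$, the parameter $b$ multiplies a nonnegative form. After fixing the additive constant in $(p,q)$, the kernels of these forms consist of the vectors that vanish at buses 3 and 4 and agree at buses 1 and 2. Call the common values $p,q$ and $r$. By Finsler's lemma, definiteness for large $b$ is decided on these kernels.

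First add the lines $w_{13}=w_{24}=1$. Then $\mathcal L$ restricts to

$$
p^2+q^2-\tfrac\kappa2(p-q)^2,
$$

which is positive definite exactly for $\kappa<1$. If we add only the line $w_{13}=2$ instead, it restricts to

$$
2p^2\sin^2\delta_1+2q^2\cos^2\delta_1-\tfrac\kappa2(p-q)^2,
$$

which is indefinite for $\kappa>\sin^22\delta_1=\cos^2\Theta$.

In both networks, $t\Lambda+4G$ restricts to $2(t-\kappa)r^2$. The two claims follow by taking $t<\kappa<1$ in the first network and $\cos^2\Theta<\kappa<t$ in the second. ∎

In the first four-bus network, the form (17) restricts to $2(\cos^2\Theta-\kappa)r^2$. As $b\to\infty$, a single cycle thus attains the full factor $1/\cos^2\Theta$ between the local test and the exact criterion.

## VI. Conclusion and outlook

The linear stability of the lossless third-order model is exactly a resistor problem on a doubled network. For a spread below $\pi/2$, the number of unstable modes is at most the number of stressed machines, and effective resistances decide whether the network can support these machines. On arbitrary networks, the local sufficient test loses at most a factor two in line strength, and this factor cannot be improved.

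The results also apply to other devices. Theorem 1 of Ref. [7] treats lossless grids of inverters with reactive-power droop gains $k_j^q>0$, under a passivity assumption on the devices. It reduces their stability to the definiteness of (5) modulo the phase shift, with

$$
m_j=1/k_j^q-2\sum_kB_{jk}E_jE_k\cos\theta_{jk}.
$$

The proofs of Propositions 1 and 2 do not use the sign of $m_j$. Their stability conditions therefore hold for these grids as well, with $P_j=\sum_kF_{jk}$.

Ohmic losses are not covered. They destroy the symmetry behind Lemma 1, and we do not know whether comparable two-sided local tests exist for lossy networks.

## Appendix: Counting the unstable modes

*Proof of Lemma 1.* Let $\mathcal H$ be the Hessian of (4) in the variables $(\delta,E)$. It is congruent to the matrix of $\mathcal Q$. Put $\mathcal M=\operatorname{diag}(M_j,0)$ and $\mathcal D=\operatorname{diag}(D_j,T_j/X_j)$. Up to a positive factor, the characteristic polynomial of the Jacobian is

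$$
\det(\mu^2\mathcal M+\mu\mathcal D+\mathcal H).
$$

Choose a continuous path $O_t$ in $SO(2N)$ from the identity to a matrix that diagonalizes $\mathcal H$. Replace $\mathcal H$ by $\mathcal H_t=O_t^\top\mathcal HO_t$. Three properties hold along the whole path.

1. The polynomial has degree $3N$ and a fixed leading coefficient.
2. It has no root $i\omega$ with real $\omega\ne0$. A corresponding null vector $x$ would satisfy $\omega\,x^\dagger\mathcal Dx=0$, by taking imaginary parts.
3. The root $0$ has multiplicity $n_0=\dim\ker\mathcal H$. In an eigenbasis of $\mathcal H_t$, the polynomial is seen to be divisible by $\mu^{n_0}$. The coefficient of $\mu^{n_0}$ is the product of the nonzero eigenvalues and the determinant of $\mathcal D$ compressed to the kernel, which is nonzero.

The number of roots in the open right half-plane is therefore constant along the path. At its end, the polynomial is a product of factors $M_j\mu^2+D_j\mu+h$ and $(T_j/X_j)\mu+h$, where $h$ runs over the eigenvalues of $\mathcal H$. Each factor has one root in the open right half-plane if $h<0$, and none otherwise.

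Hence $n_u=n_-(\mathcal Q)$. By properties 2 and 3, the equilibrium is stable exactly when $n_u=0$ and $n_0=1$. ∎
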